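\documentclass[a4paper, 11pt]{article}
\usepackage{amsmath,amssymb,bm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bta}{\bm{\tau}}
\newcommand{\gs}{\gamma^\star}
\newcommand{\gR}{\widehat{\gamma}_R}
\newcommand{\gu}{\widehat{\gamma}_u}
\newcommand{\Cu}{\mathscr{C}_u}
\newcommand{\done}{\hfill\rule{0.5em}{0.5em}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\begin{document}

\title{\bf Optimal Regularization Gain for Quantum Tomography\\ by a Single Scalar Equation}
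\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Mu, Qi, Petersen and Shi on tuning the $\ell_2$-regularization gain in quantum state tomography. The theorem says that the risk-optimal gain and its data-driven estimate share an explicit limit, and it identifies the $1/n$ correction of the former and the Gaussian fluctuation of the latter. First, we write the two tuning criteria as one scalar function with two choices of coefficients. Next, we read its first-order condition as a weighted average with uniformly comparable weights, which bounds every minimizer. Finally, one expansion of that condition yields all four limits. The proof needs no convergence of cost functions, no consistency theorem for minimizers, and no matrix calculus. It also covers incomplete measurement bases.
\end{abstract}

\section{Introduction}
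Quantum state tomography infers a density matrix from measurements on identically prepared systems. Since outcome probabilities are linear in the state, the task can be treated by least squares \citep{qi2013}. \citet{mu2019} added variance weights, the trace constraint and an $\ell_2$ penalty to this method, and asked how large the penalty should be. Their main result, Theorem~4, determines the large-sample behavior of two gains: the minimizer of the prediction risk, and the minimizer of an unbiased risk estimate of the type introduced by \citet{mallows1973}.

Their proof treats the two criteria in turn. After a block-matrix computation has removed the constraint, each criterion is centered, rescaled and shown to converge to a quadratic. A consistency theorem for minimizers over compact sets is then invoked. The rates come from the first and second derivatives of each criterion. This is the route of \citet{mu2018} for kernel-based system identification, where the feasible set is assumed compact and the optimum interior. In that setting, \citet[Corollary~1]{ju2020} obtained the normal limit for ridge regression under Gaussian noise, and \citet{mu2021} showed that several cross-validation rules lead to the same limiting gain.

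The finite-sample formulas that we use are known. Diagonalizing ridge regression goes back to \citet{hoerl1970}. \citet[Corollary~1]{mu2018} computed the derivatives of the risk and of its unbiased estimate in matrix form, and observed that they differ by a substitution; Proposition~\ref{prop:one} and equation \eqref{deriv} below are scalar versions of these facts. \citet{timmermans2026} wrote the stationarity condition for the risk as a fixed-point equation given by a ratio of weighted sums, and proved contraction at small noise levels.

In this paper, we show that the scalar stationarity condition suffices for the whole theorem.
\begin{itemize}
\item The condition says that the reciprocal of the gain is a weighted average whose weights are comparable, uniformly in the gain and the sample size. Hence minimizers over $[0,\infty)$ exist and stay bounded. An argument on compact sets also needs this fact, which is not verified in \citet{mu2019}.
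\item Inserting $(1+x)^{-3}=1-3x+O(x^2)$ into the condition gives one deterministic identity. Both convergence statements and both rates are read from it.
\end{itemize}
Beyond calculus and linear algebra, we use only the strong law of large numbers and the central limit theorem for bounded i.i.d.\ vectors, and Slutsky's lemma.

Section~\ref{sec:problem} sets up the model and the criteria. Section~\ref{sec:main} states the three steps of the argument and then the theorem. Section~\ref{sec:example} works out a one-qubit example, and Section~\ref{sec:concl} concludes. The proofs are in the appendices. Citations of \citet{mu2019} refer to the arXiv preprint of April 2019.

\section{Problem Setting and Preliminaries}\label{sec:problem}
\subsection{The Regression Model}
Let $\rho$ be a $d\times d$ density matrix and let $\{\mathsf{B}_i\}_{i=1}^{d^2}$ be an orthonormal basis of the Hermitian matrices. Define $\bth,\bta\in\mathbb{R}^{d^2}$ by $\theta_i=\tr(\rho\mathsf{B}_i)$ and $\tau_i=\tr(\mathsf{B}_i)$. These are the coordinate vectors of $\rho$ and of the identity $\mathsf{I}$, so $\bta^\top\bth=1$ and $\|\bta\|^2=d$. A measurement with effects $\mathsf{E}_1,\dots,\mathsf{E}_M$ has outcome probabilities $\mathbf{p}=\A\bth$, where $\A_{mi}=\tr(\mathsf{E}_m\mathsf{B}_i)$. Unless stated otherwise, we assume
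\begin{equation}\label{ass}
\rank(\A)=d^2,\qquad 0<p_m<1\ \text{ for all } m,\qquad \rho\neq\mathsf{I}/d .
\end{equation}

Each effect is tested separately on $n$ copies of $\rho$. Thus $\mathbf{x}_1,\mathbf{x}_2,\dots$ are i.i.d.\ vectors in $\{0,1\}^M$ with independent entries and mean $\mathbf{p}$, and we observe
\[
\y=\frac1n\sum_{l=1}^n\mathbf{x}_l=\A\bth+\mathbf{e}.
\]
The inverse covariance matrices of $\mathbf{x}_l$ and of $\y$ are, respectively,
\[
\W_0=\diag\Big(\frac1{p_1-p_1^2},\dots,\frac1{p_M-p_M^2}\Big),\qquad \W=n\W_0 .
\]
We write $\|\mathbf{v}\|_\W^2=\mathbf{v}^\top\W\mathbf{v}$.

\subsection{Regularization and Tuning Criteria}
For a gain $\gamma\ge0$, the constrained regularized weighted least squares estimate is
\begin{equation}\label{crwls}
\widehat{\bth}=\argmin_{\mathbf{t}:\ \bta^\top\mathbf{t}=1}\ \|\y-\A\mathbf{t}\|_\W^2+\gamma\|\mathbf{t}\|^2 .
\end{equation}
It is an affine function of $\y\in\mathbb{R}^M$, whose linear part we denote by $\mathbf{H}$. The risk and the data-driven criterion are
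\begin{equation}\label{criteria}
R(\gamma)=\mathbb{E}\|\A\widehat{\bth}-\A\bth\|_\W^2,\qquad
\Cu(\gamma)=\|\y-\A\widehat{\bth}\|_\W^2+2\tr(\A\mathbf{H}).
\end{equation}
Let $\gR$ and $\gu$ be any minimizers of $R$ and $\Cu$ over $[0,\infty)$, with the value $0$ assigned if there is none. For each $n$ the data take finitely many values, so any rule for choosing $\gu$ from $\y$ defines a random variable.

\section{An Equivalent Scalar Problem}\label{sec:main}
In this section, we reduce both tuning problems to the minimization of one scalar function, locate its minimizers, and state the resulting limits.

\subsection{Removing the Trace Constraint}
Put $r=d^2-1$. Let the columns of $\N\in\mathbb{R}^{d^2\times r}$ be an orthonormal basis of $\bta^\perp$. Following \citet{mu2019}, set
\[
\K=\A\N,\qquad \bal=\N^\top\bth,\qquad \z=\y-\A\bta/d .
\]
Then $\bth=\bta/d+\N\bal$ and $\z=\K\bal+\mathbf{e}$. By \eqref{ass}, $\K$ has full column rank and $\bal\ne0$. The regularized estimate in this model is
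\begin{equation}\label{rwls}
\widehat{\bal}=\argmin_{\mathbf{a}\in\mathbb{R}^r}\ \|\z-\K\mathbf{a}\|_\W^2+\gamma\|\mathbf{a}\|^2=\U\z,
\end{equation}
where $\U=(\K^\top\W\K+\gamma\mathsf{I})^{-1}\K^\top\W$.

\begin{prop}\label{prop:equiv}
For all $\gamma\geq0$, we have $\widehat{\bth}=\bta/d+\N\widehat{\bal}$ and
\[
R(\gamma)=\mathbb{E}\|\K\widehat{\bal}-\K\bal\|_\W^2,\qquad
\Cu(\gamma)=\|\z-\K\widehat{\bal}\|_\W^2+2\tr(\K\U).
\]
\end{prop}

So $\gR$ and $\gu$ are the same in the constrained and the unconstrained model. Introduce the positive definite matrices
\begin{equation}\label{sigma}
\Upsilon=\A^\top\W_0\A,\qquad \Sigma=\K^\top\W_0\K=\N^\top\Upsilon\N,
\end{equation}
which do not depend on $n$. Replacing $\N$ by $\N\mathbf{O}$ with $\mathbf{O}$ orthogonal turns $(\Sigma,\bal)$ into $(\mathbf{O}^\top\Sigma\mathbf{O},\mathbf{O}^\top\bal)$. This changes neither the criteria \eqref{criteria} nor the numbers $\tr(\Sigma^{-k})$ and $\bal^\top\Sigma^{-k}\bal$. We therefore choose $\N$ so that
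\[
\Sigma^{-1}=\diag(s_1,\dots,s_r),\qquad s_i>0 .
\]

\subsection{A Common Cost Function}
For $\mathbf{b}\in\mathbb{R}^r$ and $\gamma\ge0$, define
\begin{equation}\label{F}
F_{\mathbf{b}}(\gamma)=\sum_{i=1}^r\Big[\frac{nb_i}{s_i}(1-h_i)^2+h_i^2\Big],
\qquad h_i=\frac1{1+\gamma s_i/n}.
\end{equation}
Let $\bar{\bal}=\Sigma^{-1}\K^\top\W_0\z$ be the estimate \eqref{rwls} at $\gamma=0$.

\begin{prop}\label{prop:one}
If $b_i=\alpha_i^2$ for all $i$, then $R=F_{\mathbf{b}}$. If $b_i=\bar\alpha_i^2-s_i/n$ for all $i$, then $\Cu-F_{\mathbf{b}}$ does not depend on $\gamma$.
\end{prop}

Now set
\begin{equation}\label{gstar}
D=\bal^\top\Sigma^{-1}\bal=\sum_i s_i\alpha_i^2,\qquad
\gs=\frac{\tr(\Sigma^{-1})}{\bal^\top\Sigma^{-1}\bal}=\frac1D\sum_i s_i .
\end{equation}
The next statement is the central step. It is deterministic, and it allows some of the $b_i$ to be negative.

\begin{prop}\label{prop:key}
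There are constants $c,L>0$, depending only on $\bal$ and the $s_i$, with the following property. If $n\geq1$ and $\max_i|b_i-\alpha_i^2|\le c$, then $F_{\mathbf{b}}$ attains its minimum over $[0,\infty)$, and every minimizer $\gamma$ satisfies $0<\gamma\le1/c$ and
\begin{equation}\label{key}
D(\gamma-\gs)=-\gamma\sum_i s_i(b_i-\alpha_i^2)+\frac{3\gamma}{n}\sum_i s_i^2(\gamma b_i-1)+\varepsilon,
\qquad|\varepsilon|\le\frac{L}{n^2}.
\end{equation}
\end{prop}

\subsection{Asymptotics of the Regularization Gain}
For the risk, the first sum in \eqref{key} vanishes and the second gives the $1/n$ correction. For $\Cu$, the first sum is of order $1/\sqrt n$ and gives the normal limit. This yields Theorem~4 of \citet{mu2019}.

\begin{thm}\label{thm:main}
Suppose \eqref{ass} holds. Then $R$ has a minimizer for every $n$, and almost surely $\Cu$ has one for all large $n$. As $n\to\infty$,
\begin{equation}\label{consist}
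\gR\to\gs\ \text{ deterministically},\qquad \gu\to\gs\ \text{ almost surely}.
\end{equation}
Moreover,
\begin{equation}\label{rateR}
n(\gR-\gs)\to\frac{3\gs\big(\gs\bal^\top\Sigma^{-2}\bal-\tr(\Sigma^{-2})\big)}{\bal^\top\Sigma^{-1}\bal}
\end{equation}
deterministically, and
\begin{equation}\label{rateU}
\sqrt n(\gu-\gs)\to\mathscr{N}\Big(0,\frac{4(\gs)^2\,\bal^\top\Sigma^{-3}\bal}{(\bal^\top\Sigma^{-1}\bal)^2}\Big)
\end{equation}
in distribution. In the original coordinates, the limit \eqref{gstar} is
\begin{equation}\label{gtheta}
\gs=\frac{\tr(\Upsilon^{-1})-\dfrac{\bta^\top\Upsilon^{-2}\bta}{\bta^\top\Upsilon^{-1}\bta}}
{\bth^\top\Upsilon^{-1}\bth-\dfrac{(\bta^\top\Upsilon^{-1}\bth)^2}{\bta^\top\Upsilon^{-1}\bta}} .
\end{equation}
\end{thm}

\begin{rem}
The original statement lists only the rank condition in \eqref{ass}. The other two conditions are implicit in it, since without them $\W$ or $\gs$ is undefined. Indeed, at $\rho=\mathsf{I}/d$ the risk equals $\sum_ih_i^2$, which is strictly decreasing and has no minimizer.
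\end{rem}

\begin{rem}\label{rem:misprint}
The displayed definitions of $\Sigma$ and $\Upsilon$ in \citet{mu2019} have $\W_0^{-1}$ where \eqref{sigma} has $\W_0$. This is a misprint: the proof there uses $\K^\top\W\K=n\Sigma$ and $\A^\top\W\A=n\Upsilon$, in agreement with \eqref{sigma}. Example~\ref{exam:qubit} shows that the correction is necessary.
\end{rem}

\begin{rem}\label{rem:incomplete}
The rank condition can be dropped if $\K\bal\neq0$, that is, if the measurement distinguishes $\rho$ from $\mathsf{I}/d$. At $\gamma=0$, take the solutions of least norm in \eqref{crwls} and \eqref{rwls}. Let the columns of $\mathbf{J}$ be an orthonormal basis of the row space of $\K$. Then $\K=\K\mathbf{J}\mathbf{J}^\top$, and $\widehat{\bal}$ lies in the range of $\mathbf{J}$ for all $\gamma\geq0$. So $R$ and $\Cu$ are the criteria of the model $\z=(\K\mathbf{J})(\mathbf{J}^\top\bal)+\mathbf{e}$. This model has full column rank and a nonzero parameter, which is all that the proof of \eqref{consist}--\eqref{rateU} requires of $\K$ and $\bal$. These limits therefore hold with $\Sigma^{-1}$ replaced, there and in \eqref{gstar}, by the pseudoinverse $\Sigma^+=\mathbf{J}(\mathbf{J}^\top\Sigma\mathbf{J})^{-1}\mathbf{J}^\top$.
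\end{rem}

\section{A Numerical Example}\label{sec:example}
\begin{exam}\label{exam:qubit}\normalfont
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Take the basis $\{\mathsf{I},\sigma_1,\sigma_2,\sigma_3\}/\sqrt2$, the six effects $(\mathsf{I}\pm\sigma_j)/6$, and the state $\rho=\mathsf{I}/2+\sigma_3/4$. With $\N$ selecting the last three coordinates, the rows of $\K$ are the coordinate vectors of $\mathbb{R}^3$ multiplied by $\pm1/\sqrt{18}$, and
\[
\bal=\big(0,0,\tfrac1{\sqrt8}\big)^\top,\qquad
\mathbf{p}=\big(\tfrac16,\tfrac16,\tfrac16,\tfrac16,\tfrac14,\tfrac1{12}\big)^\top,\qquad
\Sigma=\diag\big(\tfrac45,\tfrac45,\tfrac{304}{297}\big).
\]
By Theorem~\ref{thm:main}, both gains tend to $\gs=8456/297\approx28.47$. The misprinted definition in Remark~\ref{rem:misprint} would give the matrix $\diag(20,20,19)/1296$ and the incorrect value $23.2$.
\end{exam}

\section{Conclusions}\label{sec:concl}
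We have derived the limit and the exact convergence rates of the risk-optimal and the data-driven regularization gains from one scalar first-order condition. Comparability of the weights in that condition controls the minimizers on the whole half-line, and a single expansion does the rest. The theorem concerns the true weight matrix $\W$. A natural next question is how the limit law changes when $\W$ is estimated from the same data.

\appendix
\section*{Appendix A}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of Proposition \ref{prop:equiv}}
The map $\mathbf{a}\mapsto\mathbf{t}=\bta/d+\N\mathbf{a}$ is a bijection from $\mathbb{R}^r$ onto $\{\mathbf{t}:\bta^\top\mathbf{t}=1\}$. Under it,
\[
\y-\A\mathbf{t}=\z-\K\mathbf{a},\qquad \|\mathbf{t}\|^2=1/d+\|\mathbf{a}\|^2 .
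\]
The objectives in \eqref{crwls} and \eqref{rwls} thus differ by the constant $\gamma/d$, so $\widehat{\bth}=\bta/d+\N\widehat{\bal}$ and $\mathbf{H}=\N\U$. Substituting these into \eqref{criteria} gives the claim.\done

\subsection{Proof of Proposition \ref{prop:one}}
Since $\z=\K\bal+\mathbf{e}$, we have
\begin{equation}\label{mean}
\bar{\bal}=\bal+\frac1n\sum_{l=1}^n\Sigma^{-1}\K^\top\W_0(\mathbf{x}_l-\mathbf{p}).
\end{equation}
The summands are bounded and i.i.d., with mean $0$ and covariance $\Sigma^{-1}$. In particular, $\bar\alpha_i$ has mean $\alpha_i$ and variance $s_i/n$. From $\K^\top\W\K=\diag(n/s_i)$ we get $\widehat\alpha_i=h_i\bar\alpha_i$ and $\tr(\K\U)=\tr(\U\K)=\sum_ih_i$. Hence
\[
R(\gamma)=\sum_i\frac n{s_i}\,\mathbb{E}(h_i\bar\alpha_i-\alpha_i)^2
=\sum_i\Big[\frac{n\alpha_i^2}{s_i}(1-h_i)^2+h_i^2\Big].
\]
Next, $\K^\top\W(\z-\K\bar{\bal})=0$, so Pythagoras' theorem gives
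\[
\Cu(\gamma)=\|\z-\K\bar{\bal}\|_\W^2+\sum_i\Big[\frac{n\bar\alpha_i^2}{s_i}(1-h_i)^2+2h_i\Big].
\]
As $2h_i=1+h_i^2-(1-h_i)^2$, the last sum equals $r+F_{\mathbf{b}}(\gamma)$ with $b_i=\bar\alpha_i^2-s_i/n$.\done

\subsection{Proof of Proposition \ref{prop:key}}
Using $\mathrm{d}h_i/\mathrm{d}\gamma=-s_ih_i^2/n$ and $1-h_i=\gamma s_ih_i/n$, we find
\begin{equation}\label{deriv}
F_{\mathbf{b}}'(\gamma)=\frac2n\sum_i w_i(\gamma b_i-1),\qquad w_i=s_ih_i^3>0 .
\end{equation}
Let $\kappa=\max_{i,j}s_i/s_j$ and $c=\|\bal\|^2/(2r\kappa^4)$. For all $i,j$, all $n$ and all $\gamma\geq0$, we have $h_j\le\kappa h_i$ and hence $w_j\le\kappa^4w_i$. So $w_i/\sum_jw_j\ge1/(r\kappa^4)$, and
\[
\frac{\sum_iw_ib_i}{\sum_iw_i}\ \ge\ \frac{\sum_iw_i\alpha_i^2}{\sum_iw_i}-c\ \ge\ \frac{\|\bal\|^2}{r\kappa^4}-c\ =\ c .
\]
By \eqref{deriv}, $F_{\mathbf{b}}'>0$ on $(1/c,\infty)$, while $F_{\mathbf{b}}'(0)<0$. Thus the minimum is attained, and every minimizer $\gamma$ lies in $(0,1/c]$ and satisfies $F_{\mathbf{b}}'(\gamma)=0$.

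Taylor's formula gives $|(1+x)^{-3}-1+3x|\le6x^2$ for $x\ge0$. Applying this to $h_i^3$ with $x=\gamma s_i/n$, the equation $\sum_iw_i(\gamma b_i-1)=0$ becomes
\[
\sum_is_i(\gamma b_i-1)=\frac{3\gamma}n\sum_is_i^2(\gamma b_i-1)+\varepsilon,\qquad
|\varepsilon|\le\frac{6\gamma^2}{n^2}\sum_is_i^3|\gamma b_i-1| .
\]
Since $\gamma\le1/c$ and $|b_i|\le\alpha_i^2+c$, we have $|\varepsilon|\le L/n^2$ for a constant $L$ as required. By \eqref{gstar}, the left-hand side equals $D(\gamma-\gs)+\gamma\sum_is_i(b_i-\alpha_i^2)$. This is \eqref{key}.\done

\subsection{Proof of Theorem \ref{thm:main}}
We apply Proposition~\ref{prop:key} to the two choices of $\mathbf{b}$ in Proposition~\ref{prop:one}.

First take $b_i=\alpha_i^2$. For every $n$, the risk has a minimizer, $\gR\le1/c$, and
\[
nD(\gR-\gs)=3\gR\sum_is_i^2(\gR\alpha_i^2-1)+O(1/n).
\]
The right-hand side is bounded, so $\gR\to\gs$. Passing to the limit in the same equation gives \eqref{rateR}.

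Next take $b_i=\bar\alpha_i^2-s_i/n$. The strong law of large numbers and the central limit theorem, applied to \eqref{mean}, give
\[
\bar{\bal}\to\bal\ \text{ almost surely},\qquad
\sqrt n(\bar{\bal}-\bal)\to\mathscr{N}(0,\Sigma^{-1})\ \text{ in distribution}.
\]
Almost surely, then, $b_i\to\alpha_i^2$ for each $i$, and Proposition~\ref{prop:key} applies for all large $n$. For such $n$, the criterion $\Cu$ has a minimizer and $\gu\le1/c$. The right-hand side of \eqref{key} tends to zero, which completes \eqref{consist}. Multiplying \eqref{key} by $\sqrt n/D$ and factoring $\bar\alpha_i^2-\alpha_i^2$, we obtain
\[
\sqrt n(\gu-\gs)=-\frac{\gu}{D}(\bar{\bal}+\bal)^\top\Sigma^{-1}\,\sqrt n(\bar{\bal}-\bal)+o(1)
\quad\text{almost surely}.
\]
The row vector in front of $\sqrt n(\bar{\bal}-\bal)$ tends almost surely to $-2\gs\bal^\top\Sigma^{-1}/D$. Slutsky's lemma gives \eqref{rateU}.

Finally, the matrix $\N\Sigma^{-1}\N^\top$ has trace $\tr(\Sigma^{-1})$, and its quadratic form at $\bth$ is $\bal^\top\Sigma^{-1}\bal$. Evaluating both by Lemma~\ref{lem:khatri} gives \eqref{gtheta}.\done

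\section*{Appendix B}
\renewcommand{\thelem}{B\arabic{lem}}
The following identity is a special case of a lemma of \citet{khatri1966}. It is needed only for \eqref{gtheta}.

\begin{lem}\label{lem:khatri}
The matrices in \eqref{sigma} satisfy
\[
\N\Sigma^{-1}\N^\top=\Upsilon^{-1}-\frac{\Upsilon^{-1}\bta\bta^\top\Upsilon^{-1}}{\bta^\top\Upsilon^{-1}\bta}.
\]
\end{lem}

\noindent\textbf{Proof.}
Since $\N^\top\bta=0$, multiplying either side on the right by the square matrix $[\bta,\Upsilon\N]$ gives $[0,\N]$. This square matrix is invertible: if $\lambda\bta+\Upsilon\N\mathbf{v}=0$, then applying $\N^\top$ yields $\Sigma\mathbf{v}=0$, so $\mathbf{v}=0$ and $\lambda=0$.\done

\begin{thebibliography}{9}

\bibitem[Hoerl and Kennard(1970)]{hoerl1970}
A.~E. Hoerl and R.~W. Kennard.
Ridge regression: Biased estimation for nonorthogonal problems.
\emph{Technometrics}, 12:55--67, 1970.

\bibitem[Ju et~al.(2020)]{ju2020}
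Y.~Ju, T.~Chen, B.~Mu, and L.~Ljung.
Supplementary material for CDC submission No.~1461.
arXiv:2003.13435, 2020.

\bibitem[Khatri(1966)]{khatri1966}
C.~G. Khatri.
A note on a MANOVA model applied to problems in growth curve.
\emph{Annals of the Institute of Statistical Mathematics}, 18:75--86, 1966.

\bibitem[Mallows(1973)]{mallows1973}
C.~L. Mallows.
Some comments on $C_p$.
\emph{Technometrics}, 15:661--675, 1973.

\bibitem[Mu et~al.(2018)]{mu2018}
B.~Mu, T.~Chen, and L.~Ljung.
On asymptotic properties of hyperparameter estimators for kernel-based regularization methods.
\emph{Automatica}, 94:381--395, 2018. Numbering as in arXiv:1707.00407.

\bibitem[Mu et~al.(2019)]{mu2019}
B.~Mu, H.~Qi, I.~R. Petersen, and G.~Shi.
Quantum tomography by regularized linear regression.
arXiv:1904.11839, 2019. A journal version appeared in \emph{Automatica}, 2020.

\bibitem[Mu et~al.(2021)]{mu2021}
B.~Mu, T.~Chen, and L.~Ljung.
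On the asymptotic optimality of cross-validation based hyper-parameter estimators for regularized least squares regression problems.
arXiv:2104.10471, 2021.

\bibitem[Qi et~al.(2013)]{qi2013}
B.~Qi, Z.~Hou, L.~Li, D.~Dong, G.~Xiang, and G.~Guo.
Quantum state tomography via linear regression estimation.
\emph{Scientific Reports}, 3:3496, 2013.

\bibitem[Timmermans and Alvarez(2026)]{timmermans2026}
J.~Timmermans and S.~A. Alvarez.
Optimal ridge regularization revisited.
arXiv:2605.28679, 2026.

\end{thebibliography}

\end{document}
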